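# A Short Proof of the Convergence Bound for PC-ASGD with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** PC-ASGD is a decentralized training algorithm that either predicts or discards delayed information. The main theorem of Wang et al. bounds its optimality gap under the Polyak-Łojasiewicz (PL) condition, and its proof rests on five lemmas. We prove the theorem, with its original constants and step sizes, from a single gradient ascent step. The proof is short because the hypotheses are degenerate: a global second moment bound and the PL condition force the objective to be constant. We therefore give a second short proof under satisfiable hypotheses, in which the moment bound is imposed only on a convex set containing the iterates. It always yields the inequality with a simpler constant, and it yields the original constant under an explicit parameter condition. A counterexample shows that this condition is necessary up to a factor of two. Neither proof uses a consensus estimate, a Taylor expansion of the gradient, or a Hessian approximation.

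**Index Terms:** Decentralized learning; asynchronous SGD; time delay; PL condition; bounded gradients

## I. Introduction

When a model is trained over a network, some agents receive the weights of their neighbors several iterations late. Predicting Clipping Asynchronous Stochastic Gradient Descent (PC-ASGD), due to Wang, Jiang, Liu, Sarkar, Jiang and Lee [1], combines a step that extrapolates the late weights with a step that ignores them. Theorem 1 of [1] states that, for a PL objective, the expected gap approaches a neighborhood of zero at the rate $1-2\mu\eta\tau$. Here $\mu$ is the PL constant, $\eta$ the step size and $\tau$ the delay. This paper gives an elementary proof of that theorem and determines how much of it survives under weaker assumptions.

**Related work.** PC-ASGD builds on asynchronous decentralized SGD [2] and delay compensation [3]. The proof in [1] unrolls the recursion, bounds the disagreement among agents, controls a Taylor remainder and two Hessian approximation errors, and combines these estimates in a descent inequality. We know of no other proof.

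The closest antecedents of our argument concern ordinary SGD. Nguyen et al. [4] observed that a second moment bound $G^2$ caps the gap at $G^2/(2\mu)$, which contradicts strong convexity. Both of our proofs start from their cap. Karimi, Nutini and Schmidt [6, Sec. 3] point out the same conflict for the PL analysis in [5], and note that it disappears if the iterates stay in a bounded set. Masiha et al. [7, Thm. 2.1] use the ascent flow to show that a related class of functions contains only constants. Our ascent step is Polyak's descent argument, as presented in [5], with the sign reversed. Our counterexample places the differences among local objectives along an eigenvector of the mixing matrix, a device used in the lower bound of [8]. No result from these papers is needed below.

**Table I. Comparison between proofs of the PL bound**

| Proof | Moment bound | Constant | Ingredients |
|---|---|---|---|
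| [1] | Global | $Q$ | Five lemmas and a descent inequality |
| Theorem 1 | Global | $Q$ | Cap and one ascent step |
| Theorem 2 | Local | $Q_0$ always; $Q$ under (8) | Cap and the triangle inequality |

**Contributions.** (i) We prove the main theorem of [1] exactly as stated, and likewise its nonconvex companion. (ii) Since the hypotheses of the main theorem cannot all hold, we also prove its inequality under a local assumption that can. (iii) We show that under the local assumption the original constant fails for some parameters, so the restriction in (ii) cannot be removed.

## II. Formulation and Preliminaries

There are $N$ agents on a connected undirected graph. Agent $i$ holds a loss $f_i$ and weights $x^i\in\mathbb R^d$. As in [1], let

$$\mathbf x=[x^1;\dots;x^N],\qquad F(\mathbf x)=\sum_{i=1}^N f_i(x^i),\qquad F^*=\min_{\mathbf x\in\mathbb R^{Nd}}F(\mathbf x).$$

We write $\Delta=F-F^*\ge0$. A neighbor is *unreliable* if its information arrives with the integer delay $\tau\ge2$ [1, Def. 2], and *reliable* otherwise. Vector norms are Euclidean. The assumptions of [1] are the following.

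**Assumption 1.** Each $f_i$ a) has a $\gamma_i$-Lipschitz gradient and b) is proper and coercive. In particular, $\nabla F$ is Lipschitz with constant $\gamma_m=\max_i\gamma_i$.

**Assumption 2.** The mixing matrices $\underline W$ and $\underline{\tilde W}$ are symmetric, doubly stochastic and positive definite, and $1$ is a simple eigenvalue of each.

**Assumption 3.** At every $\mathbf x\in\mathbb R^{Nd}$, and given the past, the stochastic gradient satisfies

$$\mathbb E[\mathbf g(\mathbf x)]=\nabla F(\mathbf x),\qquad \mathbb E\|\mathbf g(\mathbf x)-\nabla F(\mathbf x)\|^2\le\sigma^2,\qquad \mathbb E\|\mathbf g(\mathbf x)\|^2\le G^2 .$$

We also consider a weaker, local form.

**Assumption 3′.** The conditions of Assumption 3 hold on a convex set $\mathcal X$ that almost surely contains all iterates.

By Jensen's inequality, $\|\nabla F(\mathbf x)\|\le\mathbb E\|\mathbf g(\mathbf x)\|\le G$ wherever these conditions hold.

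## III. PC-ASGD

Let $W=\underline W\otimes I_d$ and $\tilde W=\underline{\tilde W}\otimes I_d$. Obtain $W'$ from $W$ by keeping the entries of the unreliable links and setting all others to zero. For tradeoff parameters $\theta_t\in[0,1]$, put $\mathcal W_t=\theta_tW+(1-\theta_t)\tilde W$. For $\lambda\in(0,1]$, the delay compensated gradients are

$$\mathbf g^{dc,r}(\mathbf x_t)=\mathbf g(\mathbf x_t)+\lambda\,\mathbf g(\mathbf x_t)\odot\mathbf g(\mathbf x_t)\odot(\mathbf x_{t+r}-\mathbf x_t),\qquad 0\le r<\tau .$$

The analysis in [1] concerns the following compact form of the algorithm, started at $\mathbf x_0=0$:

$$\mathbf x_{t+1}=\mathcal W_t\mathbf x_t-\eta\big(\mathbf g(\mathbf x_t)+\mathbf p_t\big),\qquad \mathbf p_t=\theta_t\sum_{r=0}^{\tau-1}W'\mathbf g^{dc,r}(\mathbf x_{t-\tau}).\tag{1}$$

For $t<\tau$ no delayed gradient has arrived, and $\mathbf p_t=0$. The agent-level algorithm in [1] also has stale weights in the mixing term. Theorems 1 and 3 hold for either form, since their proofs do not use the update. Lemma 1, Theorem 2 and Proposition 1 concern (1).

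The theorems of [1] further assume that, for some $B>0$,

$$\|\mathbf g^{dc,r}(\mathbf x_t)\|\le B\qquad\text{for all } t\ge0,\ 0\le r<\tau.\tag{2}$$

The case $r=0$ gives $\|\mathbf g(\mathbf x_t)\|\le B$.

Let $e_2$ and $\tilde e_2$ be the second largest eigenvalues of the two mixing matrices. The constants $\theta_m$ and $\delta_2$ are maxima over time of $\theta_t$ and of $\theta_te_2+(1-\theta_t)\tilde e_2$, respectively. Our upper bounds use only $0\le\theta_m\le1$ and $0\le\delta_2<1$.

## IV. Convergence Analysis

This section states the upper bounds, and the Appendix proves them. Because $F(\mathbf x_1)$ appears on the right-hand sides, expectations are conditional on $\mathbf x_1$. Averaging over $\mathbf x_1$ gives the unconditional versions.

The PL condition with constant $\mu>0$ reads

$$\|\nabla F(\mathbf x)\|^2\ge2\mu\,\Delta(\mathbf x).\tag{3}$$

For $0<\eta\le\frac1{2\mu\tau}$, set $a=2\mu\eta\tau\in(0,1]$ and

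$$b_t(q)=(1-a)^{t-1}\Big(\Delta(\mathbf x_1)-\frac qa\Big)+\frac qa .\tag{4}$$

This is a convex combination of $\Delta(\mathbf x_1)$ and $q/a$. Define also

$$C_1=\frac{G+(\tau-1)B\theta_m}{1-\delta_2},\qquad K_r=\frac{2G+(r-1)B\theta_m}{1-\delta_2}.$$

In [1], $K_r$ is called $C_r$ and $K_\tau$ is called $C_2$. Finally, let $\epsilon,\epsilon_D>0$ bound the Frobenius errors made at the iterates when the Hessian is replaced by $\nabla F\nabla F^\top$ and by its own diagonal, respectively.

**Theorem 1** ([1, Thm. 1]). Suppose that Assumptions 1, 2 and 3 and conditions (2) and (3) hold, and that $\nabla F$ is $\xi_m$-smooth at the iterates. If $0<\eta\le\frac1{2\mu\tau}$, then for all $t\ge1$,

$$\mathbb E[F(\mathbf x_t)-F^*]\le b_t(Q),\tag{5}$$

where

$$\begin{aligned}Q={}&2(1-a)G\eta C_1+\frac{\eta^3\xi_mG}{2}\sum_{r=1}^{\tau-1}K_r+2\eta^2G\gamma_mC_1+G\eta\tau\sigma\\&+\eta^2G\big(\gamma_m+\epsilon_D+\epsilon+(1-\lambda)G^2\big)\sum_{r=1}^{\tau-1}K_r+\eta G^2+\eta^2\gamma_mG\tau K_\tau .\end{aligned}\tag{6}$$

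*Remark 1.* The proof shows that smoothness, Assumption 3 and (3) force $F\equiv F^*$. A constant function is not coercive, so Theorem 1 as stated is vacuously true. Deleting coercivity admits only constant objectives. A statement about nonconstant objectives requires a weaker hypothesis, such as Assumption 3′.

Under Assumption 3′, one fact about the algorithm suffices.

**Lemma 1 (Drift).** Under Assumptions 2 and 3′ and condition (2), for all $t\ge1$,

$$\mathbb E\|\mathbf x_t-\mathbf x_1\|\le(t-1)\,\eta\,(G+\tau B).$$

**Theorem 2.** Suppose that Assumptions 1a), 2 and 3′ and condition (2) hold, that (3) holds on $\mathcal X$, and that $0<\eta\le\frac1{2\mu\tau}$. Then $\mathbb E[F(\mathbf x_t)-F^*]\le b_t(q)$ for all $t\ge1$ and all

$$q\ \ge\ Q_0:=\eta G\big(3G+2(\tau-1)B\big).\tag{7}$$

Moreover, $Q\ge Q_0$, and hence (5) holds with the original constant, whenever

$$\omega\,\theta_m\ge1-\delta_2,\qquad\text{where }\ \omega:=1-a+\frac{3a\gamma_m}{8\mu}.\tag{8}$$

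*Remark 2.* If $\gamma_m/\mu\ge8/3$, then $\omega\ge1$, and (8) holds for every admissible step size once $\theta_m\ge1-\delta_2$. This includes $\theta_m=1$ on every network. The constant $Q_0$ involves no spectral gap, variance or Hessian error.

*Remark 3.* Theorem 2 does not say that delay speeds up training. Its proof shows that $b_t(q)$ is nondecreasing in $t$, so the inequality limits how fast the gap can grow. Section V shows that under these hypotheses the gap can stay close to $G^2/(2\mu)$ forever.

The nonconvex bound of [1] follows from $\|\nabla F\|\le G$ alone.

**Theorem 3** ([1, Thm. 2]). Suppose that Assumptions 1, 2 and 3 and condition (2) hold, and that $\mathbb E\|\mathbf g^{dc,r}(\mathbf x_t)\|^2\le M$. Then there is $0<\eta<1/\gamma_m$ such that, for all $T\ge1$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2\Delta(\mathbf x_1)}{T\eta}+\frac R\eta,$$

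where $R=2GC_1+\frac{\tau^2\eta^2\gamma_mM}{2}+\frac{\eta\sigma^2}{2}+\eta\sigma\tau B+2\eta\gamma_m(\tau B+G)C_1$.

## V. Verification Using Simple Functions

Convex losses in one variable already show that (8) cannot be weakened by more than a factor of two.

**Proposition 1.** Fix $0<\mu<\gamma_m$, $a\in(0,1]$, $\theta\in[0,1]$ and $\delta_2\in(0,1)$ with

$$2\omega\theta<1-\delta_2 .$$

For every sufficiently large $\tau$, with $\eta=a/(2\mu\tau)$ and $\theta_t\equiv\theta$, there is an instance with these parameters such that:

- all hypotheses of Theorem 1 hold, with Assumption 3′ in place of Assumption 3;
- inequality (5) fails for all sufficiently large $t$.

Thus any proof of (5) for all parameters must use the moment bound away from the iterates, as our proof of Theorem 1 does. The argument in [1] omits the factor $\theta_t$ when substituting the update, and its Lemma 4 estimates $W'\mathbf g$ as though it were $\mathbf g$. These steps are not valid in general, and in our example $\mathbf p_t$ vanishes identically.

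*Remark 4.* The construction works for any value of $\omega\theta$, so the hypotheses of Theorem 2, including (8), are satisfied by nonconstant objectives. On these examples $Q_0=(2+o(1))\eta\tau G^2$, while any valid constant must be at least $(1-o(1))\eta\tau G^2$. Here $\tau\to\infty$ first, and then the parameter $\rho$ of the construction tends to $0$. For $\theta=0$, recursion (1) is exactly the clipping step, so that counterexample also applies to the agent-level algorithm.

## VI. Conclusion

The main theorem of [1] follows in full from one ascent step, because its global assumptions are degenerate. Under a local moment bound, the same inequality follows from a cap on the gap and a linear bound on the drift. In that setting the original constant is valid when $\omega\theta_m/(1-\delta_2)\ge1$ and can fail when this ratio is below $1/2$. We have not decided the range in between, but $Q_0$ is valid throughout.

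## Appendix

### A. Proofs of the Upper Bounds

**Proof of Theorem 1.** Since $\|\nabla F\|\le G$ everywhere, (3) gives $S:=\sup\Delta\le G^2/(2\mu)<\infty$. For any $\mathbf x$, smoothness and (3) give

$$S\ \ge\ \Delta\Big(\mathbf x+\frac{\nabla F(\mathbf x)}{\gamma_m}\Big)\ \ge\ \Delta(\mathbf x)+\frac{\|\nabla F(\mathbf x)\|^2}{2\gamma_m}\ \ge\ \Big(1+\frac{\mu}{\gamma_m}\Big)\Delta(\mathbf x).$$

Taking the supremum over $\mathbf x$ yields $S\ge(1+\mu/\gamma_m)S$, so $S=0$. The left side of (5) is therefore zero. The right side is a convex combination of $0$ and $Q/a\ge0$. ∎

**Proof of Lemma 1.** The case $t=1$ is trivial, so let $t\ge2$. The matrices $\mathcal W_s$ and $W'$ are nonnegative, with row and column sums at most $1$, so their operator norms are at most $1$. Hence $\|\mathbf p_s\|\le\tau B$, and (1) gives

$$\|\mathbf x_t-\mathbf x_1\|\le\|\mathbf x_t\|+\|\mathbf x_1\|\le2\|\mathbf x_1\|+\eta\sum_{s=1}^{t-1}\big(\|\mathbf g(\mathbf x_s)\|+\|\mathbf p_s\|\big).$$

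Since $\tau\ge2$, we have $\mathbf p_1=0$ and $2\|\mathbf x_1\|=2\eta\|\mathbf g(\mathbf x_0)\|\le\eta\tau B$. Taking expectations and using $\mathbb E\|\mathbf g(\mathbf x_s)\|\le G$ proves the claim. ∎

**Proof of Theorem 2.** Put

$$h_t=\mathbb E\,\Delta(\mathbf x_t),\qquad \Gamma=\min\{G,B\},\qquad U=\frac{\Gamma^2}{2\mu},\qquad D=\eta G(G+\tau B).$$

Unbiasedness, the moment bound and (2) give $\|\nabla F(\mathbf x_t)\|\le\Gamma$. Also, $F$ is $G$-Lipschitz on the convex set $\mathcal X$. By (3) and Lemma 1, respectively,

$$h_t\le U\qquad\text{and}\qquad h_t\le h_1+(t-1)D.\tag{9}$$

Since $aU=\eta\tau\Gamma^2\le\eta G\big(2G+(\tau-2)B\big)$, we have $aU+D\le Q_0\le q$.

The sequence $b_t=b_t(q)$ satisfies $b_1=h_1$ and $b_{s+1}-b_s=q-ab_s$. It is nondecreasing by (4), because $h_1\le U\le q/a$. If $b_t\ge U$, the first bound in (9) gives $h_t\le b_t$. Otherwise $b_s<U$ for all $s\le t$, so each increment up to time $t$ is at least $q-aU\ge D$. Then $b_t\ge h_1+(t-1)D\ge h_t$. This proves the first claim.

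It remains to compare the constants. We have $K_\tau\ge C_1$ and $\sum_{r=1}^{\tau-1}K_r\ge\frac{\tau-2}{2}C_1$. Discarding nonnegative terms in (6) gives

$$Q\ \ge\ \eta G^2+2(1-a)\eta GC_1+\tfrac32\eta^2\gamma_m\tau GC_1\ =\ \eta G\,(G+2\omega C_1).$$

By (8) and $\theta_m\le1$, we have $\omega C_1\ge G+(\tau-1)B$. Hence $Q\ge Q_0$. ∎

**Proof of Theorem 3.** The left side is at most $G^2$. Since $C_1\ge G$, we have $R/\eta\ge2G^2/\eta\ge G^2$ for every $\eta\le2$. Any $\eta<\min\{2,1/\gamma_m\}$ therefore works. ∎

The appendix of [1] restates this theorem with a different $R$, a sum of nonnegative terms that includes $2\eta^2\gamma_m(\tau B+G)C_1$. For that version, $\eta=1/(2\gamma_m)$ gives $R/\eta\ge G^2$, and the same proof applies.

### B. Proof of Proposition 1

**Network.** Take $d=1$, an integer $n>2/\delta_2$, and a complete graph on $N=2n$ agents grouped into $n$ pairs. The unreliable links are those joining the first pair to the second. Let $J_k$ be the $k\times k$ matrix with all entries $1/k$, and let $u=(1,-1,0,\dots,0)^\top\in\mathbb R^n$. For $\delta\in(0,1)$, set

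$$W=\delta I+(1-\delta)J_n\otimes J_2,\qquad \tilde W=\delta I+(1-\delta)\Big(J_n+\frac{uu^\top}{n}\Big)\otimes J_2 .$$

Both matrices satisfy Assumption 2, and $\tilde W$ vanishes on the unreliable links. Their second eigenvalues are $e_2=\delta$ and $\tilde e_2=\delta+2(1-\delta)/n$. Since $2/n<\delta_2<1$, we can choose $\delta$ so that $\theta e_2+(1-\theta)\tilde e_2=\delta_2$.

Let $\mathbf c=\mathbf 1_n\otimes(1,-1)^\top$. Because $J_2(1,-1)^\top=0$,

$$W\mathbf c=\tilde W\mathbf c=\delta\mathbf c,\qquad W'\mathbf c=0.\tag{10}$$

**Objective.** Take $\rho\in(0,\frac12)$ small enough that $m:=\mu/(1-2\rho)^2\le\gamma_m$. Define $\phi$ by

$$\phi(0)=\phi'(0)=0,\qquad \phi''(z)=m\min\{1,\ |z-\rho|/\rho^2\}.$$

The function $m-\phi''$ is nonnegative, vanishes for $z\le\rho/2$, and has integral $m\rho^2$. Hence, for $z\ne0$,

$$(1-2\rho)m\le\frac{\phi'(z)}{z}\le m,\qquad (1-2\rho)\frac{mz^2}{2}\le\phi(z)\le\frac{mz^2}{2}.\tag{11}$$

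In particular, $\phi'(z)^2\ge(1-2\rho)^2m^2z^2\ge2\mu\phi(z)$. Let $f_i(x)=\phi(\rho+c_ix)$. Then $F^*=0$, Assumption 1 and (3) hold globally, and the Hessian of $F$ is Lipschitz with constant $\xi_m=m/\rho^2$.

**Iterates.** Use exact gradients and $\lambda=1$. Put $\beta=\phi'(\rho)$ and $\bar s=\eta\beta/(1-\delta)$. Take $\tau$ large enough that $\bar s\le\rho$.

We have $\nabla F(-s\mathbf c)=\phi'(\rho-s)\mathbf c$ and $\mathbf c\odot\mathbf c=\mathbf 1$. So, as long as the iterates are multiples of $\mathbf c$, so are the compensated gradients, and (10) gives $\mathbf p_t=0$. By induction, using that $\phi'$ is increasing,

$$\mathbf x_t=-s_t\mathbf c,\qquad s_0=0,\qquad s_{t+1}=\delta s_t+\eta\phi'(\rho-s_t),\qquad 0\le s_t\le\bar s .$$

Assumption 3′ holds on $\mathcal X=\{-s\mathbf c:0\le s\le\rho\}$ with $\sigma=0$ and $G=\sqrt N\beta$. Condition (2) holds with $B=G(1+\beta\bar s)$.

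The Hessian at $\mathbf x_t$ is $\phi''(\rho-s_t)I$. It is diagonal, and its Frobenius norm is at most $\sqrt N\xi_m\bar s$, which tends to $0$ as $\tau\to\infty$. For large $\tau$ we may therefore take $\epsilon=2G^2$ and $\epsilon_D=G^2$.

**Comparison.** Let $\tau\to\infty$ with $\rho$ fixed, so that $\bar s\to0$ and $B\to G$. By (11) and $G^2\le Nm^2\rho^2$,

$$\inf_t\Delta(\mathbf x_t)\ \ge\ N\phi(\rho-\bar s)\ \longrightarrow\ N\phi(\rho)\ \ge\ (1-2\rho)^3\,\frac{G^2}{2\mu}.\tag{12}$$

Each of $C_1/\tau$, $K_\tau/\tau$ and $2\tau^{-2}\sum_{r=1}^{\tau-1}K_r$ tends to $G\theta/(1-\delta_2)$. Substituting these limits and $\eta\tau=a/(2\mu)$ into (6) gives

$$\frac Qa\ \longrightarrow\ \frac{\theta}{1-\delta_2}\Big(2\omega+\frac{3aG^2}{4\mu}\Big)\frac{G^2}{2\mu}.\tag{13}$$

As $\rho\to0$, we have $G\to0$. The coefficient of $G^2/(2\mu)$ then tends to $1$ in (12), and to $2\omega\theta/(1-\delta_2)<1$ in (13). Fix $\rho$ so small that the first coefficient exceeds the second. For all large $\tau$ we obtain $\inf_t\Delta(\mathbf x_t)>Q/a$. Since $b_t(Q)\to Q/a$ as $t\to\infty$, inequality (5) fails for all large $t$. ∎
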